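# Contagion of Robust Overfitting in Adversarial Diffusion Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is less stable than standard training and is prone to robust overfitting. In a decentralized network, the agents may use different perturbation radii, and some may use none. This work asks whether the overfitting of the adversarial agents spreads to the others under the *diffusion strategy*. For smooth *convex losses* and every symmetric primitive combination matrix $A$, we determine the worst-case stability and generalization gap of each agent up to universal constants, once training is sufficiently long. Both are governed by one effective radius, $\epsilon_A^2=\boldsymbol\epsilon^\top(A+A^2)\boldsymbol\epsilon/(2K)$, where $\boldsymbol\epsilon$ lists the radii of the $K$ agents. A single adversarial agent can make every standard agent overfit its own clean data, by an amount that does not decrease with the sample size or with distance. The spectral gap affects only the onset of this effect, and nearly isolating the adversarial agent makes it largest.

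## 1. Introduction

A learning algorithm is useful when its performance on the training set carries over to new samples. *Algorithmic stability* guarantees this by limiting the influence of any one sample on the output [1–3]. For smooth convex losses, stochastic gradient descent is stable because its updates never move two models apart [2].

Adversarial training [4] loses this property, and in practice it exhibits *robust overfitting* [5]. For a single agent with radius $\epsilon$, step-size $\mu$ and $T$ iterations, the additional instability was placed between the orders $\epsilon\mu\sqrt T$ and $\epsilon\mu T$ in [6]. For general non-smooth losses, the order $\mu\sqrt T$ is tight and can produce actual overfitting [7, 8].

Decentralized methods such as diffusion [9] have been analyzed with the same tools. For smooth losses, the worst-case bounds do not depend on the graph [10, 11]. For non-smooth losses, recent bounds for consensus-type recursions contain a term $\mu\sqrt T$ that is inflated by a small spectral gap [12, 13]. The closest work is that of Hosseini, Cao and Sayed [14]. They bound the generalization gap of adversarial diffusion by $O(\mu T(\epsilon+1/(KN)))$ for $K$ agents with $N$ samples each and a common radius $\epsilon$, and they leave the role of the topology open.

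A common radius is not required by the algorithm, which was introduced with agent-dependent radii [15]. Attacks are also expensive to compute, so often only some agents can afford them. The transfer of *robustness* from those agents to the rest has been studied in federated learning [16]. We ask the opposite question: *does an agent that trains only on clean data inherit the overfitting of the others, and which property of the network decides how much?* The above bounds cannot answer it, since they charge all agents for the least smooth loss in the network. Our contributions are:

1. We prove stability and generalization bounds for every agent in terms of an effective radius $\epsilon_A$, which depends only on walks of length one and two between adversarial agents. The stability term $\mu T\max_k\epsilon_k$ obtained from [14] becomes $\mu\sqrt T\epsilon_A$, and $\epsilon_A$ can be $K$ times smaller than $\max_k\epsilon_k$.
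2. We prove matching lower bounds for *every* symmetric primitive matrix and *every* assignment of radii. They hold for the generalization gap itself, including the gap of a standard agent on its own data.
3. We deduce how degrees, self-weights and the placement of adversarial agents affect robust overfitting.

Several tools are borrowed. Tracking squared distances comes from [3, 7], approximate co-coercivity from [6], and comparison with a population trajectory from [17]. Steering a model toward a coordinate missed by all samples comes from [8, 18]. The dependence on the network rests on two further arguments. One is a two-step energy inequality, in the spirit of dissipativity methods [19]. The other is a polynomial extrapolation in the feedback gain, combined with an inequality of Friedland–Karlin type [20].

## 2. Problem Setting

Agent $k\in\{1,\dots,K\}$ holds $N$ samples $z_{k,i}=(x_{k,i},y_{k,i})$ from a distribution $\mathcal D_k$. All samples are independent, and $S$ denotes their collection. The agent has a loss $Q_k$ and its own radius $\epsilon_k\ge0$. Its adversarial loss at $w\in\mathbb R^M$ is
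$$g_k(w;z)\triangleq\max_{\|\delta\|\le\epsilon_k}Q_k(w;x+\delta,y),\tag{1}$$
where all norms are Euclidean. We call the agent *standard* if $\epsilon_k=0$ and *adversarial* otherwise. The local population and empirical risks are
$$R_k(w)\triangleq\mathbb E_{z\sim\mathcal D_k}\,g_k(w;z),\qquad \widehat R_k(w)\triangleq\frac1N\sum_{i=1}^Ng_k(w;z_{k,i}).\tag{2}$$
Given weights $\pi_k\ge0$ that sum to one, let $R\triangleq\sum_k\pi_kR_k$ and $R_S\triangleq\sum_k\pi_k\widehat R_k$.

Starting from $w_{k,0}=0$, the agents run the adapt-then-combine recursion
$$\phi_{k,n}=w_{k,n-1}-\mu\nabla g_k(w_{k,n-1};z_{k,i_{k,n}}),\qquad w_{k,n}=\sum_{\ell}a_{\ell k}\,\phi_{\ell,n},\tag{3}$$
with independent uniform indices $i_{k,n}\in\{1,\dots,N\}$. Agent $k$ outputs $F_k(S)\triangleq w_{k,T}$, and its generalization gap is
$$\epsilon_{\rm gen}\triangleq\mathbb E\big[R(F_k(S))-R_S(F_k(S))\big].\tag{4}$$
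Uniform weights give the network-wide gap. The choice $\pi_k=1$ gives the gap of agent $k$ on its own data.

The matrix $A=[a_{\ell k}]$ is symmetric, doubly stochastic and primitive. Primitivity holds, for instance, when the graph is connected and has a self-loop. We use the mixing constant
$$\tau\triangleq1+\max_k\sum_{n\ge1}\sum_\ell\Big|(A^n)_{k\ell}-\frac1K\Big|,\tag{5}$$
which is at most of order $\log(2K)$ divided by the absolute spectral gap.

## 3. Stability Analysis

The analysis has three steps: (i) quantify the non-smoothness of each local loss, (ii) bound the energy that this non-smoothness injects into the network, and (iii) deduce stability under the removal of a group of samples. All proofs are in the appendices. The conditions on the losses are those of [14].

**Assumption 1 (Smooth convex losses).** Each $Q_k$ is convex, differentiable and $L_w$-Lipschitz in $w$, and
$$\|\nabla_wQ_k(w;x,y)-\nabla_wQ_k(w';x',y)\|\le L_{ww}\|w-w'\|+L_{wx}\|x-x'\|.\tag{6}$$
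For every $w$ and every $z$ in the support of $\mathcal D_k$, the maximizer in (1) is unique, and $g_k$ is differentiable with gradient equal to $\nabla_wQ_k$ at that maximizer. □

The three constants are positive. We write $\eta_k\triangleq L_{wx}\epsilon_k$, consider radii with $\eta_k\le L_w$, and set
$$\Psi_k(t)\triangleq\min\{L_{ww}t^2+\eta_kt,\;L_wt\}.\tag{7}$$

**Lemma 1 (Approximate smoothness [6]).** Let $g$ be $g_k(\cdot;z)$ or $R_k$, and let $\Delta=\nabla g(w')-\nabla g(w)$. Then
$$0\le g(w')-g(w)-\langle\nabla g(w),w'-w\rangle\le2\Psi_k(\|w'-w\|),\tag{8}$$
$$\big[\|\Delta\|-2\eta_k\big]_+^2\le L_{ww}\langle\Delta,w'-w\rangle.\tag{9}$$
□

Agent $k$ therefore behaves like a smooth agent, apart from gradient jumps of size $2\eta_k$. The next result measures the joint effect of these jumps. For a block vector $v=(v_1,\dots,v_K)$, we write $(Av)_k=\sum_\ell a_{k\ell}v_\ell$ and $\|v\|^2=\sum_k\|v_k\|^2$.

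**Lemma 2 (Two-step energy inequality).** Let $v_0=0$ and $v_{t+1}=A(v_t-u_t)$, where the block vectors $u_t$ are arbitrary. For every $\beta\in\mathbb R_+^K$ and every $n$,
$$\|v_n\|^2\le n\,\beta^\top(2A+5A^2)\beta+2\sum_{t<n}\sum_k\Big(\big[\|u_{k,t}\|-\beta_k\big]_+^2-\langle u_{k,t},v_{k,t}\rangle\Big).\tag{10}$$
□

Treating the adaptation and combination steps separately would give a term $n\|\beta\|^2$. In (10), a jump is charged only for the part that reaches an adversarial agent in one or two steps. This motivates the following quantity.

**Definition 1 (Effective radius).** For $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_K)^\top$,
$$\epsilon_A\triangleq\Big(\frac{\boldsymbol\epsilon^\top(A+A^2)\boldsymbol\epsilon}{2K}\Big)^{1/2}.\tag{11}$$
□

Our bounds involve an adversarial scale $r$ and a sampling scale $\sigma$:
$$r\triangleq\mu L_{wx}\epsilon_A\sqrt T,\qquad\sigma\triangleq\mu L_w\Big(\frac T{KN}+\tau\Big).\tag{12}$$

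**Lemma 3 (Removing a group of samples).** Let $\mu\le1/L_{ww}$. Fix an agent $j$ and a set $I$ of $m\ge1$ sample indices. Let $w'_{k,n}$ follow (3) with the same random indices, except that agent $j$ uses $\nabla R_j$ whenever it draws an index in $I$. Then, for every $k$,
$$\big(\mathbb E\|w_{k,T}-w'_{k,T}\|^2\big)^{1/2}\le7r+5\sqrt m\,\sigma.\tag{13}$$
□

**Definition 2 (On-average model stability [3, 11]).** Let $S^{(ij)}$ be $S$ with $z_{j,i}$ replaced by an independent copy. With the same random indices in both runs,
$$\epsilon_{\rm stab}\triangleq\frac1{KN}\sum_{j,i}\mathbb E\|F_k(S)-F_k(S^{(ij)})\|.\tag{14}$$
□

For $I=\{i\}$, the runs on $S$ and $S^{(ij)}$ have the same reference trajectory $w'$. Lemma 3 and the triangle inequality thus give the following bound.

**Theorem 1 (Stability with heterogeneous radii).** Under Assumption 1 and for $\mu\le1/L_{ww}$, every agent satisfies, for all $T$,
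$$\epsilon_{\rm stab}\le14r+10\sigma.\tag{15}$$
□

## 4. Generalization Analysis

The term $r$ in (13) does not grow with the size of the removed group. Optimizing that size gives a sharper result than multiplying (15) by $L_w$.

**Theorem 2 (Generalization with heterogeneous radii).** Under Assumption 1 and for $\mu\le1/L_{ww}$, every agent satisfies, for all $T$ and $\pi$,
$$|\epsilon_{\rm gen}|\le288\sum_j\pi_j\Psi_j(r)+36L_w\sigma+\frac{12L_wr}{\sqrt N}.\tag{16}$$
□

We next show that $\epsilon_A$ is the correct quantity on every network. Below, $A,\boldsymbol\epsilon,N,T,\mu,\pi$ and the three Lipschitz constants are fixed. The supremum is over all dimensions, losses and distributions that satisfy Assumption 1.

**Theorem 3 (Lower bounds on every network).** There are universal constants $c_0>0$ and $C_0\ge1$ such that, if $T\ge C_0(K\tau+N\log(2KN))$, then every agent satisfies
$$\sup\epsilon_{\rm stab}\ge c_0\Big(r+\frac{\mu L_wT}{KN}\Big),\qquad\sup\epsilon_{\rm gen}\ge c_0\Big(\sum_j\pi_j\Psi_j(r)+\frac{\mu L_w^2T}{KN}\Big).\tag{17}$$
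□

In the construction, the adversarial agents learn from the incoming iterates a direction that no training sample penalizes. Their gradient jumps then sustain an oscillation, which pushes the whole network a distance of order $r$ along that direction. The main difficulty is to show that, on an arbitrary graph, the jumps of different agents cannot cancel each other.

If $T\ge KN\tau$, then $\sigma\le2\mu L_wT/(KN)$. If $T\ge K^2N$, then $r/\sqrt N\le\mu L_w\sqrt{T/N}\le\mu L_wT/(KN)$. The three theorems therefore match for long runs.

**Corollary 1 (Exact order of contagion).** If $\mu\le1/L_{ww}$ and $T\ge C_0KN(K+\tau+\log N)$, then for every agent, up to universal constants,
$$\sup\epsilon_{\rm stab}\asymp r+\frac{\mu L_wT}{KN},\qquad\sup\epsilon_{\rm gen}\asymp\sum_j\pi_j\Psi_j(r)+\frac{\mu L_w^2T}{KN}.\tag{18}$$
In particular, for a standard agent evaluated on its own clean data,
$$\sup\epsilon_{\rm gen}\asymp\min\Big\{L_{ww}L_{wx}^2\,\epsilon_A^2\,\mu^2T,\;\;L_wL_{wx}\,\epsilon_A\,\mu\sqrt T\Big\}+\frac{\mu L_w^2T}{KN}.\tag{19}$$
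□

The last term in (19) is what the agent would pay in a network of standard agents. The first term is inherited from the others, and it depends neither on $N$ nor on the position of the agent. For example, fix the network and let $N\to\infty$ with $T=\lceil N^{3/2}\rceil$ and $\mu=1/\sqrt T$. If all agents are standard, the worst-case gap tends to zero. If a single agent is adversarial, the worst-case gap of every agent stays bounded away from zero.

## 5. Role of the Network Topology

By Corollary 1, networks can be compared through $\epsilon_A$. Since $A$ is nonnegative and doubly stochastic,
$$\frac1{\sqrt2}\cdot\frac1K\sum_k\epsilon_k\;\le\;\epsilon_A\;\le\;\Big(\frac1K\sum_k\epsilon_k^2\Big)^{1/2}.\tag{20}$$
With equal radii, $\epsilon_A$ is the common radius for every $A$. The topology thus changes the order of the long-run worst case only when the radii differ.

Suppose first that agent $j$ is the only adversarial agent. Then
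$$\epsilon_A^2=\frac{\epsilon_j^2}{2K}\Big(a_{jj}+\sum_\ell a_{\ell j}^2\Big),\tag{21}$$
which depends only on the weights at that agent.

| Weights at the adversarial agent | $\epsilon_A^2/\epsilon_j^2$ |
|---|---|
| Complete graph with weights $1/K$ | $1/K^2$ |
| Uniform over $D$ agents, itself included | $1/(KD)$ |
| Circle graph with weights $1/3$ | $1/(3K)$ |
| Any graph with $a_{jj}\ge1/2$ | between $3/(8K)$ and $1/K$ |

A ring lattice and an expander with the same degree and uniform weights give the same value, although their spectral gaps are very different. Moreover, *partial isolation backfires*. As the links of agent $j$ are weakened, $a_{jj}\to1$ and (21) approaches its largest possible value, which is $K$ times that of the complete graph. Weak links increase $\tau$, and so they only postpone the time from which Corollary 1 applies.

Suppose next that several agents use a radius $\epsilon$, on a regular graph with uniform weights $1/D$ over neighborhoods that include the agent itself. If each agent is adversarial independently with probability $\alpha$, then $\operatorname{tr}A=\operatorname{tr}A^2=K/D$ gives
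$$\mathbb E\,\epsilon_A^2=\epsilon^2\Big(\alpha^2+\frac{\alpha(1-\alpha)}D\Big).\tag{22}$$
Neighborhoods of size $1/\alpha$ already match the complete graph up to a constant. If instead the $\alpha K$ adversarial agents form a cluster that keeps most of its weight inside, then $\epsilon_A^2$ has order $\alpha\epsilon^2$, which is larger by a factor $1/\alpha$.

To limit worst-case contagion, adversarial agents should therefore have small self-weights, many neighbors, and few neighbors in common with each other. The criterion $\boldsymbol\epsilon^\top A\boldsymbol\epsilon+\|A\boldsymbol\epsilon\|^2$ is a convex quadratic function of $A$, so it can be optimized efficiently on a given graph.

## 6. Conclusion

Robust overfitting can spread through a diffusion network to agents that never see a perturbed sample. Its worst-case size is determined, up to universal constants, by $\boldsymbol\epsilon^\top(A+A^2)\boldsymbol\epsilon$. As in [8], the lower bound uses specially designed losses in a dimension exponential in the number of samples, so particular models such as logistic regression may behave better. Non-symmetric matrices, short runs and the consensus strategy remain to be characterized.

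## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Two admissible perturbations are at distance at most $2\epsilon_k$. Hence (6) gives $\|\Delta\|\le L_{ww}t+2\eta_k$, where $t=\|w'-w\|$. We also have $\|\Delta\|\le2L_w$. Both bounds pass to $R_k$ by averaging. Integrating along the segment bounds the middle expression in (8) by $L_{ww}t^2/2+2\eta_kt$ and by $2L_wt$. It is nonnegative by convexity.

The convex function $G(u)=g(u)-\langle\nabla g(w),u\rangle$ is minimized at $w$. If $\Delta\ne0$, then for all $s\ge0$,
$$G(w)\le G\big(w'-s\Delta/\|\Delta\|\big)\le G(w')-s\|\Delta\|+2\eta_ks+\tfrac12L_{ww}s^2.$$
Optimizing over $s$ gives $G(w')-G(w)\ge[\|\Delta\|-2\eta_k]_+^2/(2L_{ww})$. Adding the same inequality with $w$ and $w'$ exchanged proves (9). □

**Proof of Lemma 2.** Write $u_t=u_t^\circ+e_t$, where $u^\circ_{k,t}$ is the projection of $u_{k,t}$ onto the ball of radius $\beta_k$. Thus $\|e_{k,t}\|=[\|u_{k,t}\|-\beta_k]_+$. Define
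$$\psi_t=v_t-e_t,\qquad b_t=Au_t^\circ,\qquad E_t=\langle\psi_t,(I-A^2)\psi_t\rangle\ge0,$$
and set all quantities with index $-1$ to zero. Then $v_{t+1}=A\psi_t-b_t$ for $t\ge-1$. By the symmetry of $A$, for $t\ge0$,
$$\begin{aligned}
\|v_{t+1}\|^2&=\|\psi_t\|^2-E_t-2\langle b_t,v_{t+1}\rangle-\|b_t\|^2,\\
v_{t+1}&=\psi_{t-1}-(I-A^2)\psi_{t-1}-Ab_{t-1}-Ae_t-b_t,\\
\langle b_t,\psi_{t-1}\rangle&=\langle u_t^\circ,v_t\rangle+\langle u_t^\circ,b_{t-1}\rangle.
\end{aligned}$$
Substituting the last two identities into the first gives
$$\begin{aligned}
\|v_{t+1}\|^2={}&\|v_t\|^2-2\langle u_t,v_t\rangle+\|e_t\|^2-E_t-2\langle u_t^\circ,b_{t-1}\rangle+\|b_t\|^2\\
&+2\langle b_t,(I-A^2)\psi_{t-1}\rangle+2\langle b_t,Ab_{t-1}\rangle+2\langle b_t,Ae_t\rangle.
\end{aligned}$$
The entries of $A$ are nonnegative, so $\|b_{k,t}\|\le(A\beta)_k$. Therefore $|\langle u_t^\circ,b_{t-1}\rangle|\le\beta^\top A\beta$ and $\|b_t\|^2\le\beta^\top A^2\beta$. Since $0\preceq I-A^2\preceq I$ and $\|A\|\le1$, the three terms on the second line are at most
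$$\|b_t\|^2+E_{t-1},\qquad\|b_t\|^2+\|b_{t-1}\|^2,\qquad\|b_t\|^2+\|e_t\|^2,$$
respectively. It follows that
$$\|v_{t+1}\|^2+E_t\le\|v_t\|^2+E_{t-1}+\beta^\top(2A+5A^2)\beta+2\|e_t\|^2-2\langle u_t,v_t\rangle.$$
Summing over $t<n$ proves (10). □

## Appendix B. Proofs of Lemma 3 and Theorem 2

We repeatedly use the following consequence of (5). If $v_0=0$, $v_{t+1}=A(v_t-u_t)$ and $\|u_{\ell,t}\|\le U$ for all $\ell,t$, then
$$\Big\|v_{k,n}-\frac1K\sum_\ell v_{\ell,n}\Big\|=\Big\|\sum_{t<n}\sum_\ell\Big((A^{n-t})_{k\ell}-\frac1K\Big)u_{\ell,t}\Big\|\le\tau U.\tag{23}$$

**Proof of Lemma 3.** Let $v_t=w_t-w'_t$. Then $v_{t+1}=A(v_t-u_t)$, where $u_{k,t}$ is $\mu$ times the difference of the two gradients used by agent $k$. In particular, $\|u_{k,t}\|\le2\mu L_w$. Put $\rho^2=\max_{t\le T}\mathbb E\|v_t\|^2/K$. By (23),
$$(\mathbb E\|v_{k,t}\|^2)^{1/2}\le\rho+2\mu L_w\tau.\tag{24}$$

For $i\in I$, let $\xi_{i,t}=\nabla g_j(w'_{j,t};z_{j,i})-\nabla R_j(w'_{j,t})$. The trajectory $w'$ is independent of $(z_{j,i})_{i\in I}$. Given $w'$, the vectors $\xi_{i,t}$, $i\in I$, are therefore independent and centered, and
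$$\mathbb E\Big\|\sum_{i\in I}\xi_{i,t}\Big\|^2\le mL_w^2.\tag{25}$$

Apply Lemma 2 with $\beta_k=2\mu\eta_k$. For $n\le T$, the first term in (10) is at most $40Kr^2$. Whenever both runs use the same loss, the corresponding summand in (10) is nonpositive, by (9) and $\mu L_{ww}\le1$.

In the remaining case, agent $j$ draws some $i\in I$. Monotonicity of $\nabla g_j(\cdot;z_{j,i})$ gives $\langle u_{j,t},v_{j,t}\rangle\ge\mu\langle\xi_{i,t},v_{j,t}\rangle$. The new index is uniform and independent of $(S,w_t,w'_t)$. By (24) and (25), the expected summand of agent $j$ at time $t$ is thus at most
$$\frac{4m\mu^2L_w^2}N-\frac\mu N\,\mathbb E\Big\langle\sum_{i\in I}\xi_{i,t},v_{j,t}\Big\rangle\le\frac{4m\mu^2L_w^2}N+\frac{\mu L_w\sqrt m}N(\rho+2\mu L_w\tau).$$
Since $\tau\ge1$ and $\mu^2L_w^2\tau T/(KN)\le\sigma^2/4$, we obtain
$$\rho^2\le40r^2+3m\sigma^2+2\sqrt m\,\sigma\rho.$$
Hence $\rho\le7r+3\sqrt m\,\sigma$, and (24) gives (13). □

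**Proof of Theorem 2.** It suffices to treat $\pi_j=1$ for one agent $j$. Take $I$ and $w'$ as in Lemma 3, and put
$$G(w)=R_j(w)-\frac1m\sum_{i\in I}g_j(w;z_{j,i}),\qquad\rho_m=7r+5\sqrt m\,\sigma.$$
By exchangeability of the samples, $\epsilon_{\rm gen}=\mathbb EG(w_{k,T})$. By independence, $\mathbb EG(w'_{k,T})=0$ and, as in (25), $\mathbb E\|\nabla G(w'_{k,T})\|^2\le L_w^2/m$.

Expand $G$ around $w'_{k,T}$. By (8), the remainder is a difference of two numbers in $[0,2\Psi_j(\|v_{k,T}\|)]$. Taking expectations in each branch of (7) shows that $\mathbb E\Psi_j(\|v_{k,T}\|)\le\Psi_j(\rho_m)$. Thus
$$|\epsilon_{\rm gen}|\le\frac{L_w\rho_m}{\sqrt m}+2\Psi_j(\rho_m).$$
If $r\le\sigma$, the choice $m=1$ gives at most $36L_w\sigma$. Otherwise, choose $m=\min\{N,\lfloor r^2/\sigma^2\rfloor\}$. Then $\rho_m\le12r$, so the second term is at most $288\Psi_j(r)$. The first term is at most $12L_w\max\{r/\sqrt N,\sqrt2\,\sigma\}$. □

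## Appendix C. Proof of Theorem 3

Throughout, $C_0$ is a sufficiently large universal constant and $\Theta\triangleq\mu L_w^2T/(KN)$. We give one instance for each of the two terms. In both, all clean features are $x=0$.

### C.1. The sampling term

Let $w\in\mathbb R$, let $y$ be a uniform sign, and let $Q_k=L_wyw-\|x\|^2$. Then $R_j=0$ and
$$w_{k,T}=-\mu L_w\sum_{n=1}^T\sum_\ell(A^{T-n+1})_{k\ell}\,y_{\ell,i_{\ell,n}}.$$
For every $j$, the condition $T\ge2K\tau$ gives
$$\mathbb E[R_j(w_{k,T})-\widehat R_j(w_{k,T})]=\frac{\mu L_w^2}N\sum_{n=1}^T(A^n)_{kj}\ge\frac{\mu L_w^2}N\Big(\frac TK-\tau\Big)\ge\frac\Theta2.\tag{26}$$
A resampled label changes sign with probability $1/2$, so the same formula for $w_{k,T}$ gives $\epsilon_{\rm stab}=\mu L_wT/(KN)$. This proves the theorem when $\boldsymbol\epsilon=0$. From now on, $\boldsymbol\epsilon\ne0$.

### C.2. Construction for the adversarial term

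**Parameters.** Let $n_0=\lfloor T/2\rfloor$ and $H=T-n_0$. Write $\eta=(\eta_1,\dots,\eta_K)^\top$. Choose $m\in\{1,2\}$ to maximize $\eta^\top A^m\eta$, and put
$$B=A^m,\qquad b=B\eta,\qquad Z=\eta^\top b,\qquad\nu_k=\frac{\eta_kb_k}Z,\qquad\mathcal V=\{k:\nu_k>0\}.$$
Then $\nu$ is a probability vector, and
$$Z\ge KL_{wx}^2\epsilon_A^2,\qquad Z\ge\|A\eta\|^2\ge\max\big\{\|b\|^2,\;\eta_{\max}^2/K\big\}.\tag{27}$$
Set
$$\zeta_0=e^{-10},\quad c_1=\frac{\zeta_0^{3/2}}{408},\quad\lambda=\sqrt{\frac{\zeta_0K}{ZH}},\quad\kappa=\min\Big\{c_1r,\;\frac{\zeta_0\mu}4\min_{k\in\mathcal V}b_k\Big\},\quad\omega=\frac{\mu L_w}4.$$
By (27) and $H\ge K$, we have $\lambda b_k\le1$ for all $k$.

Choose $d$ so that $(1-2^{-KN})^d\le1/(32KN)$. Every label $y$ is uniform on $\{0,1\}^d$. The model is $w=(c,s,p,q)$. It consists of a clock $c\in\mathbb R$, a signal $s\in\mathbb R^d$, a memory $p\in\mathbb R^d$, and oscillators $q_1,\dots,q_d\in\mathbb R^{H+1}$. On each oscillator we use the seminorm
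$$|q_i|_\theta=\Big(\sum_{\alpha=0}^H\theta_\alpha q_{i,\alpha}^2\Big)^{1/2},\qquad\theta_\alpha=\frac{1+\cos(\pi\alpha/H)}2\in[0,1].$$
Let $\operatorname{hub}_\kappa(t)=\max_{0\le u\le1}(ut-\kappa u^2/2)$. This function is convex and nondecreasing, with derivative $\min\{1,[t]_+/\kappa\}$.

**Losses.** Let $\gamma=L_w/(8KN\sqrt d)$ and $\kappa_1=L_w/(8L_{ww})$, and let $\odot$ denote the entrywise product. The smooth part of the loss is
$$f(w;y)=-\frac{L_w}4c+\gamma\langle y,s\rangle+\frac{L_w}8\operatorname{hub}_{\kappa_1}(\|y\odot p\|).$$
It is convex, $L_{ww}$-smooth and $L_w/2$-Lipschitz.

Next, consider the affine functions $P_0=0$, $P_\infty=c-n_0\omega$, and
$$P_i=\frac{c-n_0\omega}2+\frac\omega4+s_i-i\gamma'-\frac{\langle\mathbf 1,q_i\rangle}{8\sqrt{H+1}},\qquad1\le i\le d.$$
Let $U$ be a Moreau envelope of their maximum. The number $\gamma'>0$ and the envelope parameter are fixed in C.3. Define
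$$\begin{aligned}
V(w)&=\operatorname{hub}_\kappa\Big(\big(\textstyle\sum_i|q_i|_\theta^2\big)^{1/2}\Big),\\
W_k(w)&=\operatorname{hub}_\kappa\Big(\big(\textstyle\sum_i[\operatorname{hub}_\kappa(|q_i|_\theta)-\lambda b_kp_i]_+^2\big)^{1/2}\Big),\\
h_k(w;y)&=\frac{\eta_k}{16}\Big(U(w)+V(w)+W_k(w)+\operatorname{hub}_\kappa(\|y\odot p\|)\Big).
\end{aligned}$$
Each of the four terms in parentheses is convex, differentiable and $2$-Lipschitz. For $W_k$, this holds because $u\mapsto\operatorname{hub}_\kappa(\|[u]_+\|)$ is convex and nondecreasing in each coordinate, with gradient $[u]_+/\max\{\kappa,\|[u]_+\|\}$. Hence $h_k$ is $\eta_k/2$-Lipschitz.

**Realization as an adversarial loss.** Replace each $\operatorname{hub}_\kappa(t)$ by $[t]_+$, and replace $U$ by the maximum of the linear parts of its pieces. This changes $h_k(\cdot;y)$ by a bounded amount and yields a sublinear function. That function is the support function of a compact convex set $C$ contained in the ball of radius $\eta_k/2$. The convex conjugate $h_k^*(\cdot;y)$ is therefore finite exactly on $C$. With $\Pi$ denoting the projection onto $C$, define
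$$Q_k(w;x,y)=f(w;y)+\langle w,\Pi(L_{wx}x)\rangle-h_k^*(\Pi(L_{wx}x);y)-\operatorname{dist}(L_{wx}x,C).$$
This loss is convex and $L_w$-Lipschitz in $w$, and it satisfies (6). At $x=0$, Fenchel duality shows that the unique maximizer in (1) is $\delta=\nabla h_k(w;y)/L_{wx}$ and that
$$g_k=f+h_k.$$
Assumption 1 thus holds. A standard agent has $g_k=f$.

### C.3. The trajectory

Let $\mathcal G$ be the event that both of the following hold:

- Every sample is drawn during the first $\lceil T/4\rceil$ iterations.
- Some coordinate is zero in all $KN$ training labels.

On $\mathcal G$, let $i^\star$ be the first such coordinate. We have
$$\mathbb P(\mathcal G^c)\le KNe^{-T/(4N)}+\frac1{32KN}\le\frac1{16KN}.\tag{28}$$
The quantity $\sum_\ell|(A^n)_{k\ell}-1/K|$ is nonincreasing in $n$, so it is at most $\tau/n$. All entries of $A^n$ are therefore positive when $n>K\tau$.

If one affine piece exceeds all the others by a fixed margin and the envelope parameter is small enough, then $\nabla U$ equals the gradient of that piece. Using this fact, we describe the trajectory on $\mathcal G$ by induction.

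*Before time $n_0$.* Every agent has $c=n\omega$, $s\le0$ and $p=q=0$. The piece $P_0$ dominates by at least $\omega/4$, so $\nabla h_k=0$.

*At time $n_0$.* The signal of agent $k$ is $-\mu\gamma\sum_{n\le n_0}\sum_\ell(A^{n_0-n+1})_{k\ell}\,y_{\ell,i_{\ell,n}}$. Every training label appears in this sum with an exponent larger than $K\tau$. Hence $s_i=0$ if all labels vanish at $i$, and $s_i<0$ otherwise. There are finitely many outcomes, so we can fix $\gamma'$ small enough that $P_{i^\star}$ dominates at every agent by a uniform positive margin.

*At time $n_0+t$, $t\ge1$.* Each adaptation step raises the clock by at least $3\omega/4$, keeps $s\le0$, and moves $q$ by at most $\mu\eta_k/8\le\omega/2$. Thus $P_\infty\ge3\omega t/4$ and, for $1\le i\le d$,
$$P_\infty-P_i\ge\frac{3\omega t}8-\frac\omega4-\frac{\omega t}{16}\ge\frac\omega{16}.$$

We fix the envelope parameter small enough for these margins. Then $U$ acts on $q$ exactly once. All blocks $(p_i,q_i)$ with $i\ne i^\star$ remain zero, because the gradients vanish in those blocks. Also $y\odot p=0$ for every training label, so the terms involving $y\odot p$ have zero gradient.

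From now on, $p_{k,t}\in\mathbb R$ and $q_{k,t}\in\mathbb R^{H+1}$ denote block $i^\star$ of agent $k$ at time $n_0+t$. The vector $q_t^\alpha\in\mathbb R^K$ collects coordinate $\alpha$ across the agents. Define
$$Y_{k,t}=\max\{\kappa,|q_{k,t}|_\theta\},\qquad\chi_{k,t}=\operatorname{hub}_\kappa'\big(\operatorname{hub}_\kappa(|q_{k,t}|_\theta)-\lambda b_kp_{k,t}\big)\in[0,1].$$
Let $\Gamma_t$ be the diagonal matrix with entries $\Gamma_{k,t}=\mu\eta_k(1+\chi_{k,t})/(16Y_{k,t})$, and let $\varsigma=\mu/(128\sqrt{H+1})$. For $1\le t<H$, recursion (3) becomes
$$q_1^\alpha=\varsigma A\eta,\qquad q_{t+1}^\alpha=A(I-\theta_\alpha\Gamma_t)\,q_t^\alpha,\tag{29}$$
$$p_{k,1}=0,\qquad p_{k,t+1}=\sum_\ell a_{k\ell}\Big(p_{\ell,t}+\frac{\mu\lambda}{16}\eta_\ell b_\ell\chi_{\ell,t}\Big).\tag{30}$$

### C.4. The oscillation persists

For $k\in\mathcal V$, let $\zeta_{k,t}=Y_{k,t}/(\mu b_k)$. Put $J=\lfloor H/m\rfloor-1\ge H/3$. Let $\operatorname{Av}$ denote the average over $k\sim\nu$ and over $t$ uniform on $\{m,2m,\dots,Jm\}$. We show that
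$$\operatorname{Av}\log\zeta\ge-9,\qquad\operatorname{Av}\zeta\le3.\tag{31}$$

*Extrapolation in the gain.* Keep the realized matrices $\Gamma_t$ fixed, and run (29) with an arbitrary real $\theta$ in place of $\theta_\alpha$. For $t\le H$, each entry of the result $q_t(\theta)$ is a polynomial of degree at most $H$. At the nodes $\theta_\alpha$ it equals a coordinate of the actual trajectory, so its absolute value there is at most $H\mu\eta_{\max}/8$.

The Lagrange basis polynomials of these nodes alternate in sign at $\theta=-1$. The Chebyshev polynomial $\mathsf T_H(2\theta-1)$ takes the values $(-1)^\alpha$ at the nodes. The absolute values of the basis polynomials at $-1$ therefore sum to $|\mathsf T_H(-3)|\le6^H$. Hence $\widehat q_t\triangleq q_t(-1)$ satisfies
$$\widehat q_{k,t}\le6^HH\mu\eta_{\max}/8.\tag{32}$$

*Growth at $\theta=-1$.* The recursion $\widehat q_{t+1}=A(I+\Gamma_t)\widehat q_t$ has only nonnegative terms, so no cancellation occurs. Entrywise,
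$$\widehat q_m\ge\varsigma b,\qquad\widehat q_{t+m}\ge B\Gamma_t\widehat q_t.$$
For $k\in\mathcal V$, the weights $B_{k\ell}\eta_\ell/b_k$ sum to one over $\ell$. By the symmetry of $B$, they are supported on $\mathcal V$ and satisfy $\sum_{k\in\mathcal V}\nu_kB_{k\ell}\eta_\ell/b_k=\nu_\ell$. Since $\Gamma_{\ell,t}/\eta_\ell\ge1/(16\zeta_{\ell,t}b_\ell)$, Jensen's inequality gives
$$\log\frac{\widehat q_{k,t+m}}{b_k}\ge\sum_{\ell\in\mathcal V}\frac{B_{k\ell}\eta_\ell}{b_k}\log\frac{\widehat q_{\ell,t}}{16\,\zeta_{\ell,t}\,b_\ell}.$$
Consequently, $\Phi_t=\sum_{k\in\mathcal V}\nu_k\log(\widehat q_{k,t}/b_k)$ satisfies
$$\Phi_m\ge\log\varsigma,\qquad\Phi_{t+m}\ge\Phi_t-\sum_{k\in\mathcal V}\nu_k\log(16\zeta_{k,t}).$$
In the other direction, Jensen's inequality, (27) and (32) give
$$\Phi_{(J+1)m}\le\log\frac{\eta^\top\widehat q_{(J+1)m}}Z\le\log\frac{K^2H6^H\mu}8.$$
Telescoping, and using that $H/K$ is large, we get
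$$-J\operatorname{Av}\log(16\zeta)\le\log\big(16K^2H\sqrt{H+1}\,6^H\big)\le2H.$$
Thus $\operatorname{Av}\log\zeta\ge-6-\log16\ge-9$.

*Bound on the mean.* Apply Lemma 2 to $q_0=0,q_1,\dots,q_H$ with $\beta=\mu\eta/8$. The positive parts in (10) vanish. The inner product is zero at $t=0$, and for $t\ge1$,
$$\langle u_{k,t},q_{k,t}\rangle=\Gamma_{k,t}|q_{k,t}|_\theta^2\ge\frac{\mu\eta_k}{16}(Y_{k,t}-\kappa).$$
Since $\eta^\top(2A+5A^2)\eta\le7Z$, it follows that
$$\sum_{t=1}^{H-1}\sum_k\eta_k(Y_{k,t}-\kappa)\le\frac78H\mu Z.$$
Therefore $\operatorname{Av}\zeta\le7H/(8J)+\zeta_0/4\le3$, which completes the proof of (31).

Let $P=\operatorname{Av}\mathbf 1\{\zeta>\zeta_0\}$. Using (31), the inequality $\log u\le\sqrt u$, and Cauchy–Schwarz,
$$1\le\operatorname{Av}\log(\zeta/\zeta_0)\le\operatorname{Av}\big[\sqrt{\zeta/\zeta_0}\;\mathbf 1\{\zeta>\zeta_0\}\big]\le\sqrt{3P/\zeta_0}.$$
We conclude that
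$$P\ge\zeta_0/3.\tag{33}$$

### C.5. The memory grows at every agent

By (30), (23), $\eta_\ell b_\ell\le Z$ and $H\ge K\tau$,
$$0\le p_{k,t}\le\frac{\mu\lambda Z}{16}\Big(\frac HK+\tau\Big)\le\frac{\mu\lambda ZH}{8K}.$$
Hence $\lambda b_kp_{k,t}\le\zeta_0\mu b_k/8$. If $\zeta_{k,t}>\zeta_0$, then $|q_{k,t}|_\theta>\zeta_0\mu b_k\ge4\kappa$. In that case
$$\operatorname{hub}_\kappa(|q_{k,t}|_\theta)-\lambda b_kp_{k,t}\ge\tfrac34\zeta_0\mu b_k\ge\kappa,$$
so $\chi_{k,t}=1$. By (33),
$$\sum_{t=1}^{H-1}\sum_\ell\eta_\ell b_\ell\chi_{\ell,t}\ge ZJP\ge\frac{\zeta_0ZH}9.$$
Apply (23) once more, with $H\ge18K\tau/\zeta_0$. For every agent $k$,
$$p_{k,H}\ge\frac{\mu\lambda Z}{16}\Big(\frac{\zeta_0H}{9K}-\tau\Big)\ge\frac{\zeta_0^{3/2}}{288}\,\mu\sqrt{\frac{ZH}K}\ge c_1r,\tag{34}$$
where the last step uses (27) and $H\ge T/2$.

### C.6. Stability and generalization

Replace one training label by an independent copy. By (28), with probability at least $15/32-1/16\ge1/3$, the event $\mathcal G$ holds in both runs and the new label equals one at the coordinate $i^\star$ of the first run. The second run then selects a different coordinate, so its memory at $i^\star$ is zero. By (34), $\epsilon_{\rm stab}\ge c_1r/3$. Together with C.1, this proves the first bound in (17).

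For the second bound, define
$$\varphi_j(t)=\frac{L_w}8\operatorname{hub}_{\kappa_1}(t)+\frac{\eta_j}{16}\operatorname{hub}_\kappa(t).$$
Since $\operatorname{hub}_\kappa(t)\ge\frac12\min\{t^2/\kappa,t\}$ for $t\ge0$, we have $\varphi_j(t)\ge\Psi_j(t)/32$ for $t\ge\kappa$.

The only label-dependent terms of $g_j$ are $\varphi_j(\|y\odot p\|)$ and $\gamma\langle y,s\rangle$. On $\mathcal G$, the first vanishes on every training sample, while its population mean is $\varphi_j(p_{k,H})/2$. The second changes the gap by at most $\gamma\sqrt d\,\|w_{k,T}\|\le\Theta/8$, because $\|w_{k,T}\|\le\mu L_wT$. By (34), on $\mathcal G$,
$$R_j(w_{k,T})-\widehat R_j(w_{k,T})\ge\frac{c_1^2}{64}\Psi_j(r)-\frac\Theta8.$$
Outside $\mathcal G$, this difference is at least $-2\mu L_w^2T$, since the loss at $w=0$ does not depend on the label. Using (28) and averaging over $j$ with the weights $\pi_j$, we obtain
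$$\epsilon_{\rm gen}\ge\frac{c_1^2}{128}\sum_j\pi_j\Psi_j(r)-\frac\Theta4.\tag{35}$$
The supremum is at least the average of (26) and (35), so
$$\sup\epsilon_{\rm gen}\ge\frac{c_1^2}{256}\sum_j\pi_j\Psi_j(r)+\frac\Theta8.$$
This proves the second bound in (17). □
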